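# Shared Observations Make Planning Hard: Multiagent POMDPs on a Line at Constant Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable planners for multiagent POMDPs rely on locality of interaction. We show that locality gives almost no worst-case advantage once observations are pooled. Consider $n$ identical agents on a line, with local spaces of constant size, where no action affects another agent's state, observation or reward. If the agents share noiseless observations, approximating the optimal value within any constant factor is NP-hard at horizon 4. At horizon 5 the problem is complete for promise AM, just like constant-horizon planning with an arbitrary circuit simulator, and under the exponential time hypothesis (ETH) it needs time $2^{n/\mathrm{polylog}\,n}$.

Two algorithms with additive error $\varepsilon n$, for general nearest-neighbor models on a line, mark the limits of this result. Horizon 2 can be solved in quasi-polynomial time, and horizon 3 cannot unless NP can. If every sensor returns a null reading with probability at least $\lambda$, any fixed horizon can be solved with $n\exp(\mathrm{poly}(1/\lambda))$ operations. Under ETH, exponential dependence on a power of $1/\lambda$ is necessary from horizon 4 on.

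## 1 Introduction

In a multiagent POMDP (MPOMDP), a team pools its observations and chooses its actions jointly. Flat lookahead search takes time exponential in the number of agents, even when the horizon is short. Amato and Oliehoek (2015) addressed this with factored-value POMCP, which keeps statistics only for small groups of interacting agents. Its successors handle dozens of agents (Galesloot et al. 2024).

The motivation for these methods is that a local model should have a roughly local value function. Amato and Oliehoek point out a difficulty: actions are conditioned on pooled information, so components that do not interact physically can become correlated. They leave guarantees relative to the optimal value open. Earlier, McAllester and Singh (1999) asked whether a reward that is a sum of local terms might permit polynomial-time planning in factored POMDPs.

The most favorable case is a line of agents with a constant horizon, as in the firefighting benchmark. The induced width is then bounded, and each action has physical effects on boundedly many agents. Is near-optimal planning efficient at least here?

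We show that it is not. The hard instances consist of identical agents that cannot influence one another. The only link is that each noiseless sensor also responds to a static hidden variable of the left neighbor. Without communication, or with full observability, these instances can be solved exactly in linear time. With pooled observations, we obtain the following picture for local spaces of constant size.

| Horizon | Approximating the value within $\varepsilon n$ on a line |
|---|---|
| 1 | Exact in linear time by variable elimination (known) |
| 2 | Quasi-polynomial time |
| 3 | NP-hard under quasi-polynomial reductions |
| 4 | NP-hard |
| Any constant $\ge5$ | Complete for promise AM; time $2^{n/\mathrm{polylog}\,n}$ needed under ETH |

Flat search takes time $2^{O(n)}$. Under ETH, the last row therefore limits the worst-case gain from exploiting the graph to a polylogarithmic factor in the exponent.

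We also identify a condition that restores locality. If each sensor has a reading that occurs with probability at least $\lambda$ in every situation, then independent blocks of bounded size are near-optimal. This holds at any coupling strength and covers the standard firefighting benchmark.

## 2 Background

We first define the planning problem, and then state the results from complexity theory that we use.

### 2.1 Multiagent POMDPs on a Line

A *line MPOMDP* has agents $1,\dots,n$, with neighborhoods $N(i)=\{i-1,i,i+1\}\cap\{1,\dots,n\}$. Each agent has at most $q$ local states, actions and observations. The initial local states are independent.

There are $H$ stages, numbered from 0. At each stage:

1. The team chooses a joint action $a$ based on the joint history.
2. It collects $\sum_iR_i(s_{N(i)},a_{N(i)})$, where $0\le R_i\le1$.
3. New local states are drawn independently from $T_i(\cdot\mid s_{N(i)},a_{N(i)})$.
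4. Observations are drawn independently from $O_i(\cdot\mid s'_{N(i)},a_{N(i)})$.

Nothing is observed before the first action. All tables are rational and given explicitly. We write $V^*$ for the optimal expected total reward, and treat $q$, $H$ and $\varepsilon$ as constants unless their role is displayed.

Our lower bounds use a much smaller class of models.

**Definition 1.** A *separable rule* is one set of local tables, used by every agent, with the following form. The local state is a pair $(e_i,x_i)$. The part $e_i$ is hidden, initially uniform, and never changes. The new value $x_i'$ is drawn from a distribution that depends only on $(x_i,a_i)$. The observation is a function of $(e_{i-1},e_i,x_i')$, where $e_0$ is a constant. The reward is a function of $(e_i,x_i,a_i)$. An instance of the rule is the string of initial values $x_1,\dots,x_n$.

Apart from the sharing of observations, this is an ND-POMDP (Nair et al. 2005) in which every reward component involves a single agent.

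### 2.2 Gap Problems and Interactive Proofs

We write prAM for the class of promise problems with Arthur–Merlin proofs. ETH is the hypothesis that 3-SAT on formulas with $S$ clauses cannot be solved in time $2^{o(S)}$ (Impagliazzo, Paturi and Zane 2001). The following facts hold for some constant $\eta>0$.

**Fact 1** (Arora et al. 1998; size bound by Dinur 2007). A polynomial-time map sends 3-CNF formulas with $S$ clauses to 3-CNF formulas with $S(\log S)^{O(1)}$ clauses. Satisfiable formulas stay satisfiable. For the image of an unsatisfiable formula, every assignment violates at least an $\eta$ fraction of the clauses.

**Fact 2** (Drucker 2011). Given a CNF formula $\psi(x,y)$, it is prAM-hard to distinguish these cases:

- For every $x$, some $y$ satisfies $\psi$.
- For at least half of all $x$, every $y$ violates at least an $\eta$ fraction of the clauses.

Drucker states this for two-variable constraints over a fixed alphabet. Writing symbols in binary, and each constraint as boundedly many clauses, changes $\eta$ by a constant factor.

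**Fact 3** (Goldwasser and Sipser 1986; Babai and Moran 1988). A promise problem is in prAM if it has a constant-round interactive proof, possibly with private coins, with an inverse-polynomial gap between completeness and soundness.

## 3 Coupling Through Shared Observations

We first show that pooled observations can make the whole team's reward depend on a finite automaton that reads everyone's actions. We then explain how such an automaton can check relations between distant parts of the line.

### 3.1 Tape Games

Fix a finite move set and a deterministic finite automaton. An instance of a *$k$-round tape game* is a tape of $n$ cells, labeled from a fixed finite set.

In each round, the player first writes a move in every cell. A fair coin is then tossed in every cell and shown to the player. After $k$ rounds, cell $i$ holds a letter $w_i$ consisting of its label, moves and coins. The player wins if the automaton accepts $w_1\cdots w_n$. Let $\omega$ be the optimal winning probability.

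### 3.2 From Tape Games to Separable Rules

Let the automaton have state set $\Sigma$, start state $\sigma_0$ and transition function $f$. Fix an integer $g\ge2$. The hidden variable of agent $i$ is

$$e_i=\big(\beta_i,(\theta_{i,\sigma})_{\sigma\in\Sigma}\big),$$

whose entries are independent and uniform in $\mathbb Z_g$.

The variable $x_i$ stores a stage counter, flags for the first and last cell, and the contents of cell $i$. At stages $0,\dots,k-1$, the agent's action is a move. The transition appends this move and a fair coin to $x_i$, and the observation reveals the new $x_i$.

The observation that follows stage $k-1$ also contains:

- for $i=1$, the difference $\beta_1-\theta_{1,f(\sigma_0,w_1)}$;
- for $i>1$, the differences $\beta_i-\beta_{i-1}$ and $\theta_{i,f(\sigma,w_i)}-\theta_{i-1,\sigma}$ for all $\sigma$;
- for $i=n$, the values $\theta_{n,\sigma}$ for all accepting $\sigma$.

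At stage $k$, agent $i$ guesses $\beta_i$ and earns 1 if it is right. There are no other rewards.

**Lemma 1.** *This is a separable rule of horizon $k+1$, and*
$$V^*=n\Big(\omega+\frac{1-\omega}{g}\Big).$$

### 3.3 Comparing Distant Numbers

Tape games have a serious bottleneck: only a constant number of bits can cross any point of the tape. Indeed, the tapes with $\omega=1$ form a regular language, since regular languages are closed under existential and universal projection. A reduction must therefore allow the honest player to lose occasionally.

We use the weak equality test of Freivalds (1981). Fix positive integers $b$ and $N$, and put $\delta=2^{-bN}$. A *tag* for $p\in\{1,\dots,N\}$ consists of $bp$ cells labeled "up" and $b(N-p)$ cells labeled "down".

Two disjoint tags *raise an alarm* if all up cells of one and all down cells of the other show heads. For tags with numbers $p$ and $p'$, the two ways this can happen have probabilities $\delta\,2^{b(p-p')}$ and $\delta\,2^{b(p'-p)}$. Hence

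$$\Pr(\text{alarm})\le2\delta\ \text{ if }p=p',\qquad \Pr(\text{alarm})\ge2^b\delta\ \text{ if }p\ne p'.\tag{1}$$

Both bounds are tiny, but their ratio is large. Placing about $1/\delta$ copies of a game side by side turns the ratio into a constant gap. The copies add agents but no stages.

We also need to select items at random. In a *lottery* among $M$ items, each item has a *ticket* of $\lceil\log_2M\rceil$ cells, and is drawn if they all show heads. Since $(1-1/M)^{M-1}>1/3$,

$$\Pr(\text{exactly a given item is drawn})\ge\frac1{6M},\qquad \Pr(\text{exactly a given pair is drawn})\ge\frac1{12M^2}.\tag{2}$$

## 4 Hard Tape Games

This section presents two games built from a CNF formula with $v\ge2$ variables, all of which occur in it. The first game uses only two rounds. The second uses more rounds but needs far fewer copies.

In both, the tape lists a tree of bounded depth in preorder. Each node is written as a header cell, a ticket if it needs one, and then its children or its tag. A player who breaks a rule stated with "must" loses. Once the game has been won or lost, later rounds are ignored.

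### 4.1 The Conflict Game

Each clause has one child for each of its literals, labeled with the literal's sign. A literal has $N=\lceil\log_2v\rceil$ children. Its $p$-th child carries the $p$-th bit of the variable's index and a tag for $p$.

1. In round 1, the player must mark at least one literal in every clause. The coins hold a lottery among all literals. The player wins unless exactly two are drawn, both are marked, and their signs are opposite.
2. In round 2, the player must mark exactly one child of each drawn literal, and these two children must carry different bits. The player wins if the coins of this round raise no alarm on their tags.

### 4.2 The Lookup Game

Fix a depth $r\in\{1,2\}$. Put $N_0=v$ and $N_{j+1}=\lceil6\log_2N_j\rceil$. For $j<r$, choose $N_j$ binary codewords of length $N_{j+1}$, any two of which differ in at least a quarter of their positions. Greedy selection finds them in polynomial time, because a Hamming ball of relative radius $1/4$ in $\{0,1\}^m$ has at most $2^{0.82m}$ points.

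The tape has one node for each variable, and one node for each clause with its literals as children. Variable and literal nodes have *level* 0, and their *number* is the index of their variable.

For $j<r$, a level-$j$ node with number $x$ has $N_{j+1}$ children. The $p$-th child has level $j+1$ and number $p$, and carries the $p$-th bit of the codeword of $x$. A level-$r$ node carries a tag for its number, with $N=N_r$.

1. In round 1, the player writes a truth value on each variable node. The coins hold a lottery among the clauses. The player wins unless exactly one is drawn.
2. In round 2, the player must mark exactly one literal node $u_0$, which lies in the drawn clause. It must also mark exactly one variable node $u_0'$, whose truth value satisfies the sign of $u_0$.
3. For $j=1,\dots,r$, the coins of round $j+1$ hold a lottery among the children of $u_{j-1}$. The player wins unless exactly one child $u_j$ is drawn. In round $j+2$, the player must mark exactly one child $u_j'$ of $u'_{j-1}$, and it must carry the same bit as $u_j$.
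4. The player wins if the coins of round $r+2$ raise no alarm on the tags of $u_r$ and $u_r'$.

A fixed automaton decides either game in one pass. It remembers whether the current node and its ancestors are drawn or marked, and counts the relevant drawn or marked nodes up to three. It also stores their signs, truth values and bits, and whether their up and down cells showed only heads. It never stores a node's number, so it does not depend on the formula, $b$ or $N$.

## 5 Theoretical Analysis

We now state the results. The longer proofs are in the appendices.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ and every constant $H\ge3$, there is a separable rule of horizon $H$ for which distinguishing $V^*\ge(1-\varepsilon)n$ from $V^*\le\varepsilon n$ is:*

*(a) NP-hard under quasi-polynomial-time reductions;*

*(b) NP-hard, if $H\ge4$;*

*(c) prAM-complete, if $H\ge5$;*

*(d) impossible in time $2^{n/(\log n)^c}$ for some constant $c$, if $H\ge5$ and ETH holds.*

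The theorem also constrains online planners that never report a value. Suppose a planner has expected return at least $2\varepsilon n$ whenever $V^*\ge(1-\varepsilon)n$. Simulating it for $O(\varepsilon^{-2})$ episodes distinguishes the two cases with bounded error. So at horizon 4, no randomized polynomial-time planner has this guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Part (c) says that separable rules are universal for constant-horizon planning.

**Corollary 1.** *Consider POMDPs of any fixed horizon, with rewards in $[0,1]$, whose initial state and generative model are sampled by Boolean circuits given as input. Deciding whether the optimal value is above a threshold, or below it by an inverse polynomial, reduces in polynomial time to the problem of Theorem 1 at horizon 5.*

*Proof.* A verifier simulates the environment, sends the observations to a prover and receives the actions. It accepts with probability proportional to the return. The best acceptance probability is proportional to the optimal value. Apply Fact 3 and Theorem 1(c). ∎

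This difficulty comes entirely from pooling partial information.

**Proposition 1.** *Fix a separable rule and a horizon. If each agent may use only its own history, or if the state is fully observed, an optimal policy can be computed in linear time.*

*Proof.* In the first case, the joint law of an agent's observations and rewards depends only on its own policy. The problem splits into $n$ POMDPs of constant size. In the second case, it splits into $n$ independent MDPs of constant size. ∎

The remaining results apply to all line MPOMDPs, including those with strong physical interaction. The first shows that horizon 3 in Theorem 1(a) cannot be lowered, unless NP has quasi-polynomial algorithms.

**Theorem 2.** *Fix $q$ and $\varepsilon>0$. For line MPOMDPs of horizon 2, a deterministic algorithm finds a policy of value at least $V^*-\varepsilon n$ and estimates $V^*$ within $\varepsilon n$. Its running time is $\exp((\log n)^{C})$ times a polynomial in the input size, where $C$ depends on $q$ and $\varepsilon$.*

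The second shows that hardness at a fixed horizon requires very accurate sensors. Call a model *$\lambda$-noisy* if each agent has an observation $\bot$ with $O_i(\bot\mid\cdot)\ge\lambda$ for all states and actions. A *block policy* partitions the line into intervals, each of which acts on its own observations.

**Theorem 3.** *Let $0<\lambda\le1/2$ and $0<\varepsilon\le1$.*

*(a) Every $\lambda$-noisy line MPOMDP has a block policy of value at least $V^*-\varepsilon n$, with blocks of length at most*
$$m=O\big(H^5\varepsilon^{-4}\lambda^{-2H^2}\big).$$
*The policy, and an estimate of $V^*$ within $\varepsilon n$, can be computed with $n\,q^{O(Hm)}$ arithmetic operations.*

*(b) Assume ETH and fix $H\ge4$. There are constants $q$ and $c>0$ such that no algorithm estimates $V^*$ within $n/4$, for all $\lambda$ and all $\lambda$-noisy instances, in time $\exp(\lambda^{-c})\,\mathrm{poly}(n)$.*

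In the firefighting problem of Oliehoek et al. (2008), every observation has probability bounded away from zero. After rescaling its rewards, part (a) gives a linear-time approximation scheme for the centralized problem at each fixed horizon.

## 6 Related Work

The classical complexity results for POMDPs let the horizon grow with the input. They include PSPACE-completeness (Papadimitriou and Tsitsiklis 1987) and inapproximability for flat and factored models (Lusena, Goldsmith and Mundhenk 2001). For flat multiagent models, free communication lowers the complexity from NEXP to PSPACE (Bernstein et al. 2002; Pynadath and Tambe 2002). Theorem 1 and Proposition 1 show the opposite effect when the number of agents grows and the horizon is fixed.

Bounded width makes several neighboring problems tractable. Quantified Boolean formulas of bounded treewidth and bounded alternation are efficiently solvable (Chen 2004). Marginal MAP is NP-hard on polytrees (Park and Darwiche 2004), but has a fully polynomial approximation scheme when treewidth and domain sizes are bounded (de Campos 2011). That scheme covers one-round tape games. Our results show that a second round changes the picture.

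Krause and Guestrin (2009) optimize the value of information on chains whose selected variables are observed exactly, and prove hardness on polytrees. Theorem 2 allows arbitrary local sensors on a line, at the price of approximation and quasi-polynomial time.

Positive locality results use additional assumptions. Zhang et al. (2023) prove near-optimality of local policies for fully observed, entropy-regularized networks with limited interaction strength. El Alaoui and Montanari (2021) prove that static estimation on amenable graphs is local for almost every positive rate of side information. Theorem 3(a) concerns sequential decisions with hidden state, but only on a line.

Several of our tools are borrowed.

- Test (1) is due to Freivalds (1981). Condon and Lipton (1989), and Madani, Hanks and Condon (2003), repeat it over unbounded time to prove undecidability. We repeat it over space.
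- The construction of Section 3.2 is a conditional disclosure of a secret (Gertner et al. 2000), based on the standard secret-sharing scheme for graph connectivity.
- Nested addresses are familiar from lower bounds for logic on words (Frick and Grohe 2004). There, the depth of the nesting grows with the input. Stopping it at depth one or two with test (1) is what keeps our horizon constant.
- The proof of Theorem 2 matches moments, in the spirit of Daskalakis and Papadimitriou (2015). The proof of Theorem 3 uses Doeblin-type regeneration.

## 7 Conclusions

Locality of interaction does not by itself make centralized planning efficient. With noiseless sensors, five decisions by non-interacting agents on a line are as hard to plan as any constant-horizon POMDP given by a circuit. Under standard complexity assumptions, a guarantee for an efficient factored-value planner must therefore use more than the graph. On a line, sensor noise is enough to make block policies near-optimal.

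These are worst-case results with large constants, and they do not contradict the empirical success of factored planners. We leave open whether horizon 2 has a polynomial-time scheme, and whether horizon 3 is NP-hard under polynomial-time reductions.

## A Analysis of the Reductions

### Proof of Lemma 1

The construction has the form required by Definition 1. Until its last move has been made, the team sees only the tape. Its behavior in stages $0,\dots,k-1$ is therefore a strategy for the tape game, and every strategy can be implemented. Moreover, the final word $w$ is independent of $(e_1,\dots,e_n)$. Condition on $w$.

Suppose $w$ is accepted, along the run $\sigma_1,\dots,\sigma_n$. Then $\theta_{n,\sigma_n}$ is observed. The observed differences give $\theta_{n-1,\sigma_{n-1}},\dots,\theta_{1,\sigma_1}$ in turn, then $\beta_1$, and then every $\beta_i$. The team earns $n$.

Suppose $w$ is rejected. Let $U$ be the set of pairs $(i,\sigma)$ such that the automaton, started in $\sigma$, rejects $w_{i+1}\cdots w_n$. Add 1 to every $\beta_i$, and to every $\theta_{i,\sigma}$ with $(i,\sigma)\in U$. This preserves the uniform distribution. It also leaves every observation unchanged, because:

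- $(1,f(\sigma_0,w_1))\in U$;
- $(i-1,\sigma)\in U$ exactly when $(i,f(\sigma,w_i))\in U$;
- $(n,\sigma)\notin U$ when $\sigma$ is accepting.

So each $\beta_i$ is uniform given the joint history, and any guesses earn $n/g$ in expectation. Maximizing the acceptance probability gives the formula. ∎

### Amplification

Put $K=(4/\varepsilon)\ln(2/\varepsilon)$. Since $\varepsilon<1/2$, we have $K\ge4/\varepsilon$.

**Lemma 2.** *Let $\delta\le1/K$. Concatenate $m=\lceil\varepsilon/(4\delta)\rceil$ copies of a tape, and let the player win if it wins every copy. If one copy has value at least $1-2\delta$, the new game has value at least $1-\varepsilon$. If one copy has value at most $1-K\delta$, the new game has value at most $\varepsilon/2$.*

*Proof.* The new game is a tape game. Its automaton restarts at each labeled boundary and remembers whether any copy was lost.

The value of any position is the product of its values in the copies. This follows by backward induction. A product of nonnegative functions of separate moves is maximized factor by factor, and expectations over independent coins multiply.

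The new value is thus $\omega^m$. In the first case it is at least $1-2\delta m\ge1-\varepsilon/2-2\delta\ge1-\varepsilon$. In the second it is at most $e^{-K\varepsilon/4}=\varepsilon/2$. ∎

### Proof of Theorem 1

Let $g\ge2/\varepsilon$ be a power of two. For each part, we give a game whose optimal losing probability is at most $2\delta$ on yes-instances and at least $\gamma\,2^b\delta$ on no-instances, for some $\gamma\le1$.

Let $b$ be the least integer with $\gamma\,2^b\ge K$. Then $\delta\le2^{-b}\le1/K$. Lemmas 2 and 1 turn the game into an instance with $V^*\ge(1-\varepsilon)n$ or $V^*\le\varepsilon n$, respectively. The number of agents is $O(1/\delta)$ times the length of one tape.

A single rule serves for all games with at most $H-1$ rounds: the labels say which game is played, and unused rounds are ignored.

**(a)** Use the conflict game, which has two rounds, on a 3-CNF formula with $M$ literal occurrences.

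If the formula is satisfiable, mark the true literals of a satisfying assignment. Two marked literals of opposite signs belong to different variables, so their indices differ in some position $p$. Mark child $p$ of both. By (1), the losing probability is at most $2\delta$.

If the formula is unsatisfiable, every marking that covers all clauses contains some variable with both signs. By (2), exactly that pair is drawn with probability at least $1/(12M^2)$. Children of these two literals that carry different bits have different positions. So the player then loses with probability at least $2^b\delta$.

Thus $\gamma=1/(12M^2)$. Both $b$ and $N$ are $O(\log M)$, and the reduction takes time $2^{O(\log^2M)}$.

**The lookup game.** Parts (b)–(d) share the following analysis.

If the assignment written in round 1 satisfies the formula, the player marks a true literal and its own variable. At each later level, it marks the child with the same number as the drawn one. By (1), it loses with probability at most $2\delta$.

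Now suppose the assignment violates at least an $\eta$ fraction of the clauses. By (2), with probability at least $\eta/6$ exactly one clause is drawn and it is violated. The player then either loses or marks nodes $u_0,u_0'$ with different numbers.

Suppose $u_{j-1}$ and $u'_{j-1}$ have different numbers. Their codewords differ in at least a quarter of the positions. Both nodes are fixed before the next lottery. So with probability at least $1/24$, exactly one child is drawn and it sits at such a position. The player then either loses or marks a node $u_j'$ whose number differs from that of $u_j$.

At level $r$, different numbers raise an alarm with probability at least $2^b\delta$. The losing probability is therefore at least

$$\frac{\eta}{6}\,24^{-r}\,2^b\delta.\tag{3}$$

**(b)** Apply Fact 1 and use depth $r=1$, which takes three rounds. By (3), $\gamma$ and $b$ are constants. Hence $1/\delta=2^{bN_1}=v^{O(1)}$, and the reduction is polynomial.

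**(c)** Start from Fact 2 and use depth $r=1$. Add an initial round whose moves are ignored and whose coins set the truth values of the variables $x$. The player then writes values only for $y$. This takes four rounds.

On yes-instances, the player can satisfy the formula for every $x$. On no-instances, (3) applies for at least half of all $x$. So $\gamma$ is again constant, and the reduction is polynomial.

For membership in prAM, a verifier simulates the MPOMDP, lets the prover choose the actions, and accepts if a uniformly chosen agent earns its reward. Fact 3 applies.

**(d)** Apply Fact 1 to a formula with $S$ clauses and use depth $r=2$, which takes four rounds. Now $b$ is constant, $N_1=O(\log S)$ and $N_2=O(\log\log S)$. One tape has length $S(\log S)^{O(1)}$, and $1/\delta=2^{bN_2}=(\log S)^{O(1)}$.

Hence $n\le S(\log S)^{c_0}$ for some constant $c_0$ and all large $S$. For $c>c_0$, an algorithm running in time $2^{n/(\log n)^c}$ would solve 3-SAT in time $2^{o(S)}$. ∎

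## B Analysis of Horizon Two

At horizon 2, the first joint action designs an experiment and the second uses its outcome. We first solve an abstract version of the design problem. For a nonnegative vector $v$, write $|v|$ for the sum of its entries.

**Lemma 3.** *Fix $d$, finite sets $A$ and $Z$, a continuous function $\varphi$ on probability vectors in $\mathbb R^d$, and $\varepsilon>0$. Put $\Phi(v)=|v|\,\varphi(v/|v|)$ and $\Phi(0)=0$.*

*The input is a rational probability vector $p_0$ and nonnegative rational $d\times d$ matrices $M_j(a,z)$ for $1\le j\le n$, with each $\sum_zM_j(a,z)$ stochastic. For $a\in A^n$, let*
$$F(a)=\sum_{z\in Z^n}\Phi\big(p_0M_1(a_1,z_1)\cdots M_n(a_n,z_n)\big).$$
*An $\varepsilon$-maximizer of $F$, and $\max F$ within $\varepsilon$, can be found in time $\exp(O((\log n)^{2d+1}))$ times a polynomial in the input size.*

*Proof.* **Smoothing.** The weights $|v|$ in $F(a)$ sum to one. By the Weierstrass theorem, we may replace $\varphi$ by a rational polynomial while changing $F$ by at most $\varepsilon/4$. After homogenizing,

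$$\Phi(v)=\frac{P(v)}{(v_1+\dots+v_d)^{k-1}},$$

where $P$ is homogeneous of degree $k\ge1$. Constants below depend only on $P$ and $d$.

For a suffix $b$ of actions, let $G_b(v)=\sum_z\Phi(vM_z)$, where $M_z$ ranges over the matrix products along that suffix. The matrix $\sum_zM_z$ is stochastic. The gradient of $\Phi$ is bounded on the nonnegative orthant minus the origin. Hence $G_b$ is $O(1)$-Lipschitz in $\ell_1$, uniformly in $b$.

Fix a positive vector $c$ with $|c|\le1$, and consider the complex polydisc $|v_l-c_l|\le c_l/2$ for all $l$. Put $u=cM_z$. Since $M_z$ is nonnegative,

$$|(vM_z)_l-u_l|\le u_l/2\quad\text{for all }l.$$

If $u=0$, the term for $z$ vanishes identically. Otherwise the entries of $vM_z$ have a sum with real part at least $|u|/2$, and absolute values summing to at most $3|u|/2$. So $\Phi(vM_z)$ is analytic on the polydisc and is $O(|u|)$ there. Summing over $z$ shows that $G_b$ is analytic and bounded by a constant $C$ on the polydisc. This constant does not depend on the length of $b$.

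**Signatures.** Let $\tau=n^{-2}$. We may assume $n$ is large. Let $\Gamma$ be the set of probability vectors whose entries are positive multiples of $\tau$. Every probability vector is within $O(\tau)$ of $\Gamma$.

For $p\in\Gamma$, let $c(p)$ be obtained by rounding each entry down to a power of $4/5$. There are $O((\log n)^d)$ such centers, and $0\le p_l-c_l\le c_l/4$ for $c=c(p)$.

Put $D=\lceil\log_2(1/\tau)\rceil$. For each center $c$ and each multi-index $\alpha$ of total degree at most $D$, define

$$h_{c,\alpha}(p)=\mathbf 1[c(p)=c]\prod_{l=1}^d\Big(\frac{2(p_l-c_l)}{c_l}\Big)^{\alpha_l}\in[0,1].$$

The number of these features is $J=O((\log n)^{2d})$.

For $c=c(p)$, the function $\zeta\mapsto G_b(c+\zeta(p-c))$ is analytic and bounded by $C$ on $|\zeta|\le2$. So the degree-$D$ Taylor polynomial of $G_b$ at $c$ has error at most $C2^{-D}\le C\tau$ at $p$. By Cauchy's estimate on the polydisc, its coefficients in terms of the features have absolute value at most $C$.

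The *signature* of a distribution $\mu$ on $\Gamma$ is the list of the $J$ expectations $\mathbf E_\mu h_{c,\alpha}$, each rounded down to a multiple of $\tau/J$. If $\mu$ and $\mu'$ have the same signature, then

$$|\mathbf E_\mu G_b-\mathbf E_{\mu'}G_b|\le3C\tau\quad\text{for every suffix }b.\tag{4}$$

There are at most $(1+J/\tau)^J=\exp(O((\log n)^{2d+1}))$ signatures.

**Dynamic program.** Maintain a list of pairs $(a,\mu)$, where $a$ is a prefix of actions and $\mu$ is a distribution on $\Gamma$. Start with the empty prefix and a point mass at a rounding of $p_0$.

At step $j$, extend every pair by every action $a_j$. Replace each atom $p$ by the normalized nonzero vectors $pM_j(a_j,z)$, with weights $\mu(p)\,|pM_j(a_j,z)|$, and round these vectors to $\Gamma$. Then keep one pair for each signature.

Before rounding, this update preserves the value of every continuation exactly. Rounding changes that value by $O(\tau)$, by the Lipschitz bound. Replacing a pair by its retained representative changes it by $O(\tau)$, by (4). By induction, after step $j\ge1$:

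- every retained pair satisfies $|F(a,b)-\mathbf E_\mu G_b|=O(j\tau)$ for all $b$;
- some retained pair satisfies $\max_b\mathbf E_\mu G_b\ge\max F-O(j\tau)$.

After step $n$, return the pair that maximizes $\mathbf E_\mu\varphi$. Its error is $O(1/n)$ in addition to the smoothing error. The set $\Gamma$ has polynomial size and all numbers have polynomial bit length, which gives the stated running time. ∎

### Proof of Theorem 2

Divide the line into blocks of $k$ agents, adding dummy agents so that $k$ divides $n$. For a block $B$ and a second-stage action $y$ of that block, add up:

- the first-stage rewards of all agents in $B$;
- the second-stage rewards of the agents $i$ with $N(i)\subseteq B$.

Divide this sum by $2k$ and round it down to a multiple of $1/k$. Call the result $X_B(y)$. The random vector $X_B=(X_B(y))_y$ takes values in a set that depends only on $k$ and $q$.

Let $V(a)$ be the best value achievable after the first joint action $a$, and let $z$ be the joint observation. In each block, we omitted at most two rewards and lost at most 2 by rounding. Therefore

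$$\Big|V(a)-2k\sum_B\mathbf E\max_y\mathbf E[X_B(y)\mid z]\Big|\le\frac{4n}{k}.\tag{5}$$

Now generate the model from left to right. At step $j$, choose $a_j$, draw $s_j$, draw $s'_{j-1}$, and draw and emit $z_{j-2}$. Indices outside the line are skipped, and two extra steps finish the scan. The hidden state stores the actions and states of the last $k+5$ agents, together with an initially empty register.

When the data for a block $B$ are complete and the register is empty, select $B$ with probability one over the number of remaining blocks, including $B$. If it is selected, copy $X_B$ into the register and emit a flag. The selected block is thus uniform, observed, and independent of the MPOMDP's variables.

This is a hidden Markov model of the form in Lemma 3, with a number of states that depends only on $k$ and $q$. Let $\varphi(p)$ be the maximum over $y$ of the expected $y$-entry of the register, with an empty register counted as zero. Then

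$$F(a)=\frac kn\sum_B\mathbf E\max_y\mathbf E[X_B(y)\mid z].$$

By (5), $|V(a)-2nF(a)|\le4n/k$. Take $k$ to be a large multiple of $1/\varepsilon$, and apply Lemma 3 with accuracy a small multiple of $\varepsilon$. This gives the first action and the estimate of $V^*$.

After $z$ is observed, the forward–backward algorithm gives the local posterior marginals. Variable elimination then gives an optimal second action in polynomial time. ∎

## C Analysis of Noisy Sensors

### Proof of Theorem 3(a)

Realize the model with independent random variables attached to the agents. For each agent and stage, include a *failure flag* that is set with probability $\lambda$. If the flag is set, the observation is $\bot$. Otherwise it is drawn from $(O_i-\lambda\mathbf 1_\bot)/(1-\lambda)$. The team does not see the flags.

**Local problems.** The *interior* of an interval $S$ consists of its agents at distance more than $H$ from every agent outside $S$. Physical influence travels one step per stage. So the rewards of interior agents, and the observations they receive before the last decision, depend only on the actions and random variables in $S$.

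Let $U(S)$ be the largest expected total reward of the interior, over policies for $S$ that use only interior observations. Rewards are nonnegative. Hence any family of disjoint intervals yields a block policy of value at least $\sum_SU(S)$, with the remaining agents playing fixed actions. We show that some family of short intervals has $\sum_SU(S)\ge V^*-\varepsilon n$.

**Rare cuts.** Divide the line into windows of $2H$ agents. Padding with dummy agents only changes $\varepsilon$ by a constant factor, since instances with $n<2H$ form a single block. All flags in a window are set with probability $\kappa=\lambda^{2H^2}$. Put

$$\alpha=\frac{\varepsilon}{3H},\qquad \rho=\frac{\kappa\alpha^3}{10},\qquad L=\Big\lceil\frac4{\alpha\rho}\Big\rceil\le\frac5{\alpha\rho}.$$

Independently *mark* each window whose flags are all set, with probability $\rho/\kappa$. Each window is then marked with probability $\rho$, independently of the others. Cut the line at the middle of every marked window. The interior of each resulting segment is exactly the union of its unmarked windows.

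Call a segment *short* if it has at most $L$ unmarked windows. A given window is unmarked and lies in a longer segment with probability at most $2(1-\rho)^{L/2}\le\alpha$. So the expected number of agents outside the interiors of short segments is at most $(\rho+\alpha)n\le2\alpha n$.

**Change of measure.** Let $P$ be the law of the flags in one window, and let $P_1$ be the point mass on the pattern with all flags set. Given that the window is unmarked, its flags have law $P_0=(P-\rho P_1)/(1-\rho)$. Hence

$$\mathrm{KL}(P_0\,\|\,P)\le\chi^2(P_0\,\|\,P)=\Big(\frac{\rho}{1-\rho}\Big)^2\Big(\frac1\kappa-1\Big)\le\frac{4\rho^2}{\kappa}.$$

Windows remain independent given the marks. By Pinsker's inequality, conditioning on the marks changes the law of the interior flags of a short segment by at most

$$\rho\sqrt{2L/\kappa}\le\alpha$$

in total variation.

**Comparison with the optimum.** Run a deterministic optimal policy. Condition on the marks, fix a short segment $S$, and also condition on all random variables outside $S$.

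Marked windows report only $\bot$. The interior observations of any other segment are determined by the conditioned variables and the actions in that segment. By induction on the stage, all actions are therefore functions of the past interior observations of $S$. So the actions in $S$ form a policy that is admissible in the definition of $U(S)$.

Among the variables that affect this policy's interior reward, only the interior flags have a changed law. Its conditional expected interior reward is thus at most $U(S)+\alpha H|S|$. Every agent earns at most $H$. Summing over the segments and averaging over the marks gives

$$V^*\le\mathbf E\sum_{S\text{ short}}U(S)+3\alpha Hn=\mathbf E\sum_{S\text{ short}}U(S)+\varepsilon n.$$

Some outcome of the marks therefore gives the required family. Its intervals have length at most $m=2H(L+1)=O(H^5\varepsilon^{-4}\lambda^{-2H^2})$.

**Computation.** There are at most $nm$ intervals of length at most $m$. For each, exhaustive search over its histories computes $U(S)$ and an optimal local policy with $q^{O(Hm)}$ operations. A left-to-right dynamic program finds the disjoint family with the largest sum. That sum lies between $V^*-\varepsilon n$ and $V^*$. ∎

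### Proof of Theorem 3(b)

Take the instances of Theorem 1(b) with $\varepsilon=1/8$. A formula with $S$ clauses gives $n\le S^{C}$ agents, for a constant $C$ and large $S$. Replace each observation independently by a new symbol $\bot$ with probability $\lambda=1/(8Hn)$.

This cannot raise the optimal value, because the team could have erased its observations itself. With probability at least $7/8$ nothing is erased, and the total reward is at most $n$. So the value falls by at most $n/8$.

Satisfiable formulas now give $V^*\ge3n/4$, and unsatisfiable formulas give $V^*\le n/8$. An estimate within $n/4$ separates the two cases. For $c<1/C$, an algorithm running in time $\exp(\lambda^{-c})\,\mathrm{poly}(n)$ would solve 3-SAT in time $2^{o(S)}$. ∎
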